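\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\uc}{\underline c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Exact Constrained Bilevel Reinforcement Learning\\ via Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact constrained bilevel reinforcement learning problem. The upper level chooses the reward and constraint signals of a constrained Markov decision process (CMDP) with unknown transitions, and the lower level responds optimally. The upper objective is discontinuous, and in the worst case no finite number of samples suffices to minimize it. We show that a small random perturbation of the signals removes this obstruction, even though the upper level sees the perturbation and then chooses from an arbitrary family. For finite CMDPs with any fixed number of constraints, polynomially many transitions yield a decision that is \emph{globally} $\epsilon$-optimal against an exact lower level. We assume no uniqueness, regularization, or continuity in the upper-level variable, and the bound does not depend on its dimension. Nearly exponential dependence on the number of constraints is unavoidable. At noise level $\sigma$, the optimal rate without constraints is $\widetilde\Theta(\sigma^{-2}\epsilon^{-2})$, and one constraint makes it strictly worse. For reward design in general state spaces, a single random scalar reduces the exact problem to one with approximate responses. On finite CMDPs this gives the optimal rate $\widetilde\Theta(\sigma^{-2}\epsilon^{-4})$ for that noise model.
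\end{abstract}

\section{Introduction}

In constrained bilevel reinforcement learning (RL), an upper-level decision specifies the reward and the constraints of a CMDP. A lower-level agent solves this CMDP, and the decision is judged by the behavior it induces. Reward design under safety requirements has this form. So do inferring constraints from demonstrations and fitting reward and cost models to preferences.

The difficulty is that an optimal policy can jump when the CMDP changes slightly. \citet{saxena2026constrained} therefore set the exact problem aside. They replace the optimal policy by the output of a fixed stochastic algorithm and find a stationary point of the resulting surrogate with $\tO(\epsilon^{-8})$ samples. This does not bound the loss against an agent that responds optimally, or that trains with another algorithm. In the worst case no such bound exists, even without constraints: the exact value can differ from what finitely many samples certify by a constant \citep{bai2021stackelberg}.

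We show that this obstruction is atypical, in the sense of smoothed analysis \citep{spielman2004smoothed}. An adversary fixes the transitions, the upper objective and the whole family of signals available to the upper level. One small random vector is then added to the signals. The learner must solve the resulting bilevel problem, with exact responses, to global accuracy $\epsilon$.

Classical smoothed analysis shows that each \emph{fixed} linear program becomes well conditioned. That is not enough here. The upper level moves after the noise, may have enough parameters to cancel it, and often prefers a degenerate CMDP because incentives are cheapest at indifference. We prove that it cannot gain much from degeneracy. The argument compares different noise realizations: a decision that is optimal but fragile for one realization is robust for a suitably shifted one, and almost all realizations arise through such shifts.

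The contributions are as follows.
\begin{itemize}
\item \textbf{Stability of the exact problem.} For any fixed number $m$ of constraints and any Lipschitz upper objective, some decision is nearly optimal against all responses of inverse-polynomial accuracy (Theorem~\ref{thm:stability}).
\item \textbf{Sample complexity of global optimality.} The exact problem is learnable with polynomially many transitions, whatever the size of the upper-level family (Theorem~\ref{thm:e2e}). To our knowledge, this is the first such guarantee that needs no gap or regularity condition on the solution map.
\item \textbf{General state spaces.} For reward design, a near-minimizer of the approximate-response objective, computed for a slightly tilted reward, nearly solves the exact problem (Theorem~\ref{thm:design}).
\item \textbf{Lower bounds.} Our rates for $m=0$ and for reward design are optimal in $\sigma$ and $\epsilon$. One constraint is provably harder than none. For linear upper objectives the complexity is $2^{\widetilde\Theta(m)}$ (Theorem~\ref{thm:lower}).
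\end{itemize}

\section{Related Work}

\subsection{Bilevel Reinforcement Learning and Stackelberg Learning}

Most finite-sample results for bilevel RL establish stationarity for a regularized or otherwise regular lower level \citep{thoma2024contextual,saxena2026hypergradient,gaur2026improved}. \citet{zeng2026hessian} reach the unregularized problem under a condition of Polyak--\L{}ojasiewicz type. Without regularity, the upper objective can be discontinuous and lack stationary points \citep{chen2024finding}.

The closest work on global guarantees is \citet{bai2021stackelberg}. Their bounds for a leader facing an RL follower contain an additive gap between exact and approximate responses, which they show to be unavoidable. \citet{gan2023robust} control the analogous gap in matrix games by assuming that every response can be induced with a margin. \citet{stengel2010leadership} show that tie-breaking is irrelevant in generic bimatrix games. We bound the gap quantitatively after smoothing, for arbitrary upper-level families and constrained followers.

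\subsection{Perturbed Lower-Level Problems}

\citet{khanduri2025doubly} perturb a constrained lower level to make the averaged upper objective differentiable. \citet{jiang2025discretization} show that after a perturbation the irregular upper-level points form a null set. The optimum can lie in that set.

For single-level problems, noise isolates the optimum \citep{mulmuley1987matching,beier2006typical}, conditions linear programs \citep{dunagan2011smoothed}, and separates action values in MDPs \citep{li2024breaking}. Our coordinatewise treatment of rewards follows the spirit of these isolation arguments. The tilt in Theorem~\ref{thm:design} is the device of \citet{molodtsov1976solution}; see also \citet{loridan1996weak}. Our many-constraint lower bound is inspired by Nikodym sets \citep{nikodym1927}.

\section{Problem Formulation}

\subsection{Reinforcement Learning and Constrained MDPs}

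Fix a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma$, and let $H=1/(1-\gamma)$. Except in Section~\ref{sec:design}, there are $S$ states and $n$ state--action pairs. Action sets may depend on the state. The normalized discounted occupancy measures form the polytope $\cQ$ of nonnegative solutions of the flow equations \citep{altman1999constrained}
\begin{equation}\label{eq:flow}
\sum_a q(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,q(s',a').
\end{equation}
The lower-level \emph{data} $D=(r,c_1,\ldots,c_m)\in\mathbb R^{(m+1)n}$ consist of a reward and $m$ constraint signals. The optimal value and the set of $\delta$-responses are
\begin{align*}
J_r^\star(D)&=\max\{\ip rq: q\in\cQ,\ \ip{c_i}q\ge0\text{ for all }i\},\\
\cR_\delta(D)&=\{q\in\cQ:\ip rq\ge J_r^\star(D)-\delta,\ \ip{c_i}q\ge-\delta\text{ for all }i\}.
\end{align*}
Thus $\cR_0(D)$ is the exact solution set. We call its extreme points \emph{optimal vertices}. The set $\cR_\delta(D)$ covers every $\delta$-accurate policy, however it is parameterized or trained.

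\subsection{Exact Constrained Bilevel Reinforcement Learning}

The upper level chooses $v$ from a Borel set $\mathcal V\subseteq\mathbb R^{d_v}$. This produces the data $D_v+\xi$, where the random vector $\xi$ is drawn once, before $v$ is chosen. The upper-level loss is $G(v,q)$. The maps $v\mapsto D_v$ and $G$ are Borel, with no other restriction on their dependence on $v$. Define
\begin{equation}\label{eq:values}
\begin{gathered}
\Phi_\delta(v)=\sup_{q\in\cR_\delta(D_v+\xi)}G(v,q),\qquad \OPT_\delta=\inf_v\Phi_\delta(v),\\
\OPT=\inf\{G(v,q): v\in\mathcal V,\ q\text{ is an optimal vertex for }D_v+\xi\}.
\end{gathered}
\end{equation}
These quantities depend on $\xi$, and $\OPT\le\OPT_0\le\OPT_\delta$. The goal is to return $\widehat v$ with $\E[\Phi_0(\widehat v)-\OPT]\le\epsilon$. Ties are thus broken against the learner and in favor of the benchmark. The excess loss is nonnegative, so Markov's inequality also gives bounds in probability.

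The benchmark is the usual optimistic bilevel value when $G$ is concave in $q$ or responses are unique. For other $G$ the restriction to vertices is needed: a loss that favors an even mixture of two actions cannot be made small against an unconstrained agent that breaks ties adversarially.

The learner knows $\rho$, $\gamma$, $G$ and the perturbed signals. It does not know $P$, and each sample is a next state drawn at a pair of its choice. We write $N_{\rm env}$ for the number of samples.

\section{Proposed Approach}

\subsection{Perturbation of Reward and Constraint Signals}

Fix $\uc,\sigma\in(0,1]$ and $L\ge1$. Call $D$ \emph{regular} if $\|D\|_\infty\le1$ and some $q\in\cQ$ has $\ip{c_i}q\ge\uc$ for all $i$.

\begin{assumption}[Bounded signals and uniform Slater condition]\label{ass:regular}
There is a Borel set $\Xi$ with $\mathbb P(\xi\in\Xi)=1$ such that $D_v+\xi$ is regular for all $v\in\mathcal V$ and $\xi\in\Xi$.
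\end{assumption}
These two conditions are also imposed by \citet{saxena2026constrained}. They hold if the unperturbed signals are bounded by $1/2$, have Slater margin $2\uc\le1/2$, and $\|\xi\|_\infty\le\uc$.

\begin{assumption}[Upper objective]\label{ass:objective}
For each $v$, $G(v,\cdot)$ is $L$-Lipschitz in $\|\cdot\|_1$ on the probability simplex and takes values in $[0,1]$ on $\cQ$.
\end{assumption}
Examples include the return of a designer's signal, the distance to an expert's occupancy measure, and a bounded preference loss on pairs drawn from $q$. We call $G$ \emph{linear} if $G(v,q)=h(v)+\ip{g_v}q$ with $\|g_v\|_\infty\le L$.

\begin{assumption}[Noise]\label{ass:noise}
The density $\phi$ of $\xi$ satisfies $\int|\phi(z+u)-\phi(z)|\,dz\le\|u\|_1/\sigma$ for every $u$.
\end{assumption}
Independent entries that are uniform on $[-\sigma,\sigma]$ satisfy this condition.

\subsection{Adaptive Shifts}

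A \emph{shift scheme} is a finite sequence of rounds $(U_k,M_k)$. Here $U_k$ is a finite list of vectors containing $0$, and $M_k\in\mathbb N\cup\{\infty\}$. A \emph{play} starts at some $\xi'\in\Xi$. In round $k$, a \emph{strategy} that knows $\xi'$ and the past picks $u\in U_k$. The current point then moves by $su$, where $s$ is an arbitrary integer with $1\le s\le M_k$. The scheme has
\[
\mathrm{cost}=\sum_k\ \sum_{u\in U_k\setminus\{0\}}\Big(\frac1{M_k}+\frac{\|u\|_1}\sigma\Big).
\]

\begin{lemma}[Adaptive shift lemma]\label{lem:shift}
Let Assumption~\ref{ass:noise} hold. Fix a scheme, a measurable strategy and a measurable $F:\Xi\to[0,1]$. Let $F^+(\xi)$ be the infimum of $F(\xi')$ over the starting points $\xi'$ of plays that end at $\xi$, and let $F^+(\xi)=1$ if there are none. Then $\E[(F^+(\xi)-F(\xi))_+]\le\mathrm{cost}$.
\end{lemma}
The proof is in Appendix~\ref{app:support}. The cost adds over rounds, although the number of possible combined shifts multiplies. This makes the bounds polynomial in $n$ even though there are exponentially many deterministic policies.

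\subsection{Pessimistic Upper-Level Selection}

Shifts are used only in the analysis. Algorithm~\ref{alg:main} applies the standard principle of pessimism over a confidence set. We write $\cR_\delta(D;P')$ for the response set under a kernel $P'$, taken to be empty if that CMDP is infeasible.

\begin{algorithm}[H]
\caption{Pessimistic Selection for Exact Constrained Bilevel RL}\label{alg:main}
\begin{algorithmic}[1]
\Require Accuracy $\epsilon$, response tolerance $\delta_0\ge0$, confidence radius $\beta$.
\State Draw $\lceil2\beta^{-2}(S+\ln(n/\epsilon))\rceil$ transitions at each pair and form the empirical kernel $\widehat P$.
\State Let $\mathcal P$ be the set of kernels $P'$ with $\|P'(\cdot\mid s,a)-\widehat P(\cdot\mid s,a)\|_1\le\beta$ at every pair.
\State Define $\widehat\Phi(v)=\sup\{G(v,q):P'\in\mathcal P,\ q\in\cR_{\delta_0}(D_v+\xi;P')\}$.
\State \Return $\widehat v$ with $\widehat\Phi(\widehat v)\le\inf_v\widehat\Phi(v)+\epsilon$.
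\end{algorithmic}
\end{algorithm}
The last step is a global optimization problem that uses no samples. Our guarantees are statistical, and we do not claim that this step is computationally efficient.

\section{Sample Complexity Analysis}

Throughout this section Assumptions~\ref{ass:regular}--\ref{ass:noise} hold and $\epsilon\in(0,1]$.

\subsection{Stability of the Exact Problem}

\begin{theorem}[Smoothed stability]\label{thm:stability}
We have $\E[\OPT_\delta-\OPT]\le\epsilon$ in each of the following cases.
\begin{enumerate}
\item[(a)] $m=1$ and $\delta=2^{-25}\,\uc^3\sigma^3\epsilon^5/(n^4H^4L^2)$.
\item[(b)] $m\ge1$, $G$ is linear, and $\delta=\uc\,\sigma\,(\epsilon/(80nHL))^{m+3}$.
\item[(c)] $m\ge1$ and $\delta=(\uc\,\sigma\epsilon/(2nHL))^{C_m}$, where $C_m\ge1$ depends only on $m$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:stability}. Case (a) is the single-constraint problem posed by \citet{saxena2026constrained}, on a finite CMDP. Letting $\epsilon\to0$ in (c) shows that $\OPT_0=\OPT$ almost surely, for every $m$ and every upper-level family.

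\subsection{End-to-End Guarantee for the Exact Problem}

\begin{theorem}[Global optimality]\label{thm:e2e}
Algorithm~\ref{alg:main} satisfies $\E[\Phi_{\delta_0}(\widehat v)-\OPT]\le4\epsilon$ with either of the following choices.
\begin{enumerate}
\item[(a)] Let $0<\delta\le\epsilon/L$ satisfy $\E[\OPT_\delta-\OPT]\le\epsilon$, as do the values in Theorem~\ref{thm:stability}. Take $\delta_0=\delta/2$ and $\beta=\uc\delta/(24H)$. Then $N_{\rm env}=\tO\big(nSH^2/(\uc\delta)^2\big)$.
\item[(b)] For $m=0$, take $\delta_0=0$ and $\beta=\sigma\epsilon/(5nH^2L)$. Then $N_{\rm env}=\tO\big(n^3SH^4L^2/(\sigma\epsilon)^2\big)$.
\end{enumerate}
In particular, for every fixed $m$, $N_{\rm env}=\mathrm{poly}(n,H,L,1/\uc,1/\sigma,1/\epsilon)$, independently of $\mathcal V$.
\end{theorem}
The proof is in Appendix~\ref{app:e2e}. In case (a), the same $\widehat v$ is good against an exact agent and against every $\delta_0$-accurate policy.

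\subsection{Reward Design in General State Spaces}\label{sec:design}

In the \emph{design model}, $G(v,q)=h(v)+\ip gq$ for one fixed signal with $\|g\|_\infty\le1$. The noise is a single scalar $\xi$ satisfying Assumption~\ref{ass:noise}. The reward is $r_v+\xi g$ and the constraints $c_v$ are unperturbed. The state space and $m$ are arbitrary. We require only that $\cQ$ be closed under mixtures and that the lower-level optima be attained. Here $\OPT$ denotes the optimistic value, the infimum of $G$ over all $v$ and all exact responses.

\begin{theorem}[Reduction to approximate responses]\label{thm:design}
In the design model, let $\tau=\sigma\epsilon/2$ and $\delta=\uc\,\sigma\epsilon^2/80$. Run any randomized lower-level algorithm on the tilted reward $r_v+(\xi+\tau)g$. Suppose that, for every $v$, its expected reward suboptimality and its expected signed violation of each constraint are at most $\delta$. Let $\widetilde\Phi(v)$ be the expected upper-level loss of its output. If $\widetilde\Phi(\widehat v)\le\inf_v\widetilde\Phi(v)+\eta$, then
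\[
\E[\Phi_\delta(\widehat v)-\OPT]\le\eta+\epsilon.
\]
On finite CMDPs, Theorem~\ref{thm:e2e}(a) applies with this $\delta$ and gives $N_{\rm env}=\tO\big(nSH^2\uc^{-4}\sigma^{-2}\epsilon^{-4}\big)$.
\end{theorem}
The proof is in Appendix~\ref{app:design}. The function $\widetilde\Phi$ is the objective of \citet{saxena2026constrained} for the tilted reward. The hypothesis is the type of guarantee that their Theorem~2 gives for parameterized policies, down to its approximation floor.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma=1/2$, $\uc=1/64$ and $L=3$. Let the entries of $\xi$ be independent and uniform on $[-\sigma,\sigma]$, with $\sigma\le10^{-3}$. Consider an algorithm that draws at most $N_{\rm env}$ samples and ensures $\E[\Phi_0(\widehat v)-\OPT]\le\epsilon$ on a class of instances. If $\epsilon$ is below an absolute constant, then already with at most six states:
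\begin{enumerate}
\item[(a)] $N_{\rm env}=\Omega(\sigma^{-2}\epsilon^{-2})$ for $m=0$;
\item[(b)] $N_{\rm env}=\Omega(\sigma^{-2}\epsilon^{-3})$ for $m=1$;
\item[(c)] $N_{\rm env}=\Omega(\sigma^{-2}\epsilon^{-4})$ for the design model with $m=1$.
\end{enumerate}
Moreover, if $m$ is large and even, $\sigma\le1/(50m)$ and $\epsilon<1/(64m)$, then:
\begin{enumerate}
\item[(d)] $N_{\rm env}\ge2^{\Omega(m/\log m)}\sigma^{-2}$ for linear $G$ and $n=m+2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The table compares the bounds, omitting logarithms and polynomial factors in $n,H,L,1/\uc$. In its last row, all other parameters are polynomial in $m$.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Upper bound & Lower bound\\ \hline
No constraints & $\sigma^{-2}\epsilon^{-2}$ & $\sigma^{-2}\epsilon^{-2}$\\
One constraint & $\sigma^{-6}\epsilon^{-10}$ & $\sigma^{-2}\epsilon^{-3}$\\
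Design model (scalar noise) & $\sigma^{-2}\epsilon^{-4}$ & $\sigma^{-2}\epsilon^{-4}$\\
Linear $G$, $m$ constraints & $2^{O(m\log m)}$ & $2^{\Omega(m/\log m)}$\\ \hline
\end{tabular}
\end{center}

\subsection{Proof Sketch of the Stability Theorem}

\paragraph{Step 1: Borrowing a Decision from Another Realization.}
Each realization $\xi'$ selects a nearly optimal pair $(v,q^\star)$ and requests shifts after which all approximate responses are nearly as good as $q^\star$. By Lemma~\ref{lem:shift}, the actual $\xi$ is typically reached from some $\xi'$ whose optimum is almost as good. It remains to stabilize an arbitrary vertex using short lists of small shifts.

\paragraph{Step 2: Reducing to a Face of Dimension $m$.}
Lowering the reward of an unused action preserves optimality. One round per pair therefore confines the responses to a face of $\cQ$ through $q^\star$ of dimension at most $m$.

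\paragraph{Step 3: Conditioning the Constraints.}
On this face the tight constraints may be nearly dependent. We add terms $s(\lambda_i-b)(q_j-\alpha)$ to the Lagrangian. They improve the conditioning and preserve a saddle point at which $(\lambda_i,q_j)=(b,\alpha)$. Near-dependence is exactly what lets us first move the saddle point onto a grid, so that a short list suffices. A last reward shift makes the multipliers positive.

\section{Conclusion}

After a small perturbation, exact constrained bilevel RL with a fixed number of constraints is globally learnable, with no regularity of the solution map. The number of constraints governs the difficulty, and the dimension of the upper-level variable plays no role. Several questions remain open. The optimal exponent of $1/\epsilon$ for one constraint lies between $3$ and $10$. Our exponent $C_m$ for nonlinear objectives is doubly exponential in $m$. Beyond finite CMDPs, we treat only the design model.

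\appendix

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

\subsection{Supporting Lemmas for Theorem~\ref{thm:stability}}\label{app:support}

The infimum of a Borel function over the sections of a Borel set is universally measurable and admits universally measurable near-minimizers \citep[Propositions 7.47 and 7.50]{bertsekas1978}. This covers \eqref{eq:values} and our selections of decisions. The strategies below can be chosen semialgebraic in the data, the vertex and $g_v$. Plays involve only countably many translations, so all functions below are measurable.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
First fix a vector $u\ne0$, a bound $M$ and a function $f$ with values in $[0,1]$. Put $T_uf(z)=\inf_{1\le s\le M}f(z-su)$, with $s$ an integer. We claim that
\begin{equation}\label{eq:one}
\E[(T_uf(\xi)-f(\xi))_+]\le\frac1M+\frac{\|u\|_1}\sigma.
\end{equation}
The left side equals $\int_0^1\mathbb P(\xi\in Y_y)\,dy$, where $Y_y=\{f\le y<T_uf\}$. If $z\in Y_y$ and $1\le s\le M$, then $T_uf(z+su)\le y$, so $z+su\notin Y_y$. The sets $Y_y+su$ for $0\le s\le M$ are therefore disjoint. For finite $M$,
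\[
\phi(z)\le\frac1{M+1}\sum_{s=0}^M\phi(z+su)+\sum_{s=0}^{M-1}|\phi(z+su+u)-\phi(z+su)|.
\]
Integrate over $Y_y$. Disjointness and Assumption~\ref{ass:noise} give $\mathbb P(\xi\in Y_y)\le1/(M+1)+\|u\|_1/\sigma$. If $M=\infty$, this bound holds with every finite value in place of $M$. This proves \eqref{eq:one}.

Now let $F_k(z)$ be the infimum of $F(\xi')$ over plays that are at $z$ after $k$ rounds. Let $F_{k-1,u}$ be defined like $F_{k-1}$, but only over plays in which the strategy next picks $u$. Empty infima equal $1$. With $T_0$ the identity and $M=M_k$,
\[
F_{k-1}=\min_{u\in U_k}F_{k-1,u},\qquad F_k=\min_{u\in U_k}T_uF_{k-1,u}.
\]
Hence $(F_k-F_{k-1})_+\le\sum_{u\ne0}(T_uF_{k-1,u}-F_{k-1,u})_+$. Apply \eqref{eq:one} and sum over $k$.
\end{proof}

\begin{lemma}[From shifts to stability]\label{lem:transfer}
Fix a shift scheme, $\eta\ge0$, and a Borel function $\Psi(v,D)\le1+\eta$. Suppose that for every $v$, every regular $D$ and every optimal vertex $q^\star$ of $D$, there is a strategy such that each play from $D$ with a regular end point $D^+$ satisfies $\Psi(v,D^+)\le G(v,q^\star)+\eta$. Then
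\[
\E\big[\inf_v\Psi(v,D_v+\xi)-\OPT\big]\le\eta+\mathrm{cost}.
\]
\end{lemma}
\begin{proof}
Fix $\eta_0>0$. For each $\xi'\in\Xi$, select $(v,q^\star)$ with $F(\xi'):=G(v,q^\star)\le\OPT(\xi')+\eta_0$, and use the strategy for $(v,D_v+\xi',q^\star)$. If a play ends at $\xi\in\Xi$, then $D^+=D_v+\xi$ is regular. Thus $\inf_v\Psi(v,D_v+\xi)\le F^+(\xi)+\eta$, and this also holds when no play ends at $\xi$. Apply Lemma~\ref{lem:shift} and let $\eta_0\to0$.
\end{proof}

\begin{lemma}[Near-feasible points]\label{lem:slater}
Suppose the constraints have Slater margin $\uc$. If $q\in\cQ$ and $\ip{c_i}q\ge-\zeta$ for all $i$, with $\zeta\ge0$, then $\ip rq\le J_r^\star(D)+2\|r\|_\infty\zeta/\uc$.
\end{lemma}
\begin{proof}
Mixing $q$ with weight $\zeta/(\zeta+\uc)$ of a Slater point gives a feasible point.
\end{proof}

Now fix regular data $D$ and an optimal vertex $q^\star$. Let $\pi_0(s)$ be an action that maximizes $q^\star(s,\cdot)$. Let $\cN$ be the set of pairs $(s,a)$ with $a\ne\pi_0(s)$, and let $E^\star=\{j\in\cN:q_j^\star>0\}$. For a signal $f$, let $A_f=f+\gamma PV_f-V_f$ be its advantage function, where $V_f$ is the unnormalized value function of $\pi_0$. Then $|A_f|\le2H\|f\|_\infty$. Adding a constant to $f$ leaves $A_f$ unchanged. For $j\in\cN$, adding $t$ to $f(j)$ adds $t$ to $A_f(j)$ and changes no other entry. A \emph{flow} is a possibly signed solution of \eqref{eq:flow}.

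\begin{lemma}[Coordinates at a vertex]\label{lem:coord}\leavevmode
\begin{enumerate}
\item[(i)] Every vector in $\mathbb R^{\cN}$ extends to a unique flow. Any two flows satisfy
\[
\ip f{q'-q}=\sum_{j\in\cN}A_f(j)(q'_j-q_j),\qquad\|q'-q\|_1\le2H\sum_{j\in\cN}|q'_j-q_j|.
\]
\item[(ii)] A flow lies in $\cQ$ if it is nonnegative at every state where one of its $\cN$-coordinates is nonzero.
\item[(iii)] At least $|E^\star|$ constraints are tight at $q^\star$. In particular, $|E^\star|\le m$.
\item[(iv)] There is $\lambda\ge0$, supported on tight constraints, with $\|\lambda\|_1\le2/\uc$, such that $q^\star$ maximizes $\ip\ell\cdot$ over $\cQ$, where $\ell=r+\sum_i\lambda_ic_i$. Moreover, $A_\ell=0$ on $E^\star$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The extension exists and is unique because $I-\gamma P_{\pi_0}$ is invertible. Equation~\eqref{eq:flow} gives $\ip{A_f}q=\ip fq-(1-\gamma)\ip\rho{V_f}$, and $A_f$ vanishes off $\cN$. This gives the identity. Taking $f=\operatorname{sign}(q'-q)$ gives the inequality.

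(ii) The masses $d$ of the remaining states solve $d=b+\gamma Qd$. Here $b\ge0$, and $Q\ge0$ has column sums at most one. Hence $d=\sum_k(\gamma Q)^kb\ge0$.

(iii) By (ii) and the choice of $\pi_0$, every small change of the $E^\star$-coordinates of $q^\star$ stays in $\cQ$. With fewer than $|E^\star|$ tight constraints, some nonzero change and its negative would both be feasible. This is impossible at a vertex.

(iv) Take an optimal dual solution. Evaluating the Lagrangian at a Slater point gives $1\ge-1+\uc\|\lambda\|_1$. The two-sided changes in (iii) show that $A_\ell=0$ on $E^\star$.
\end{proof}

Each scheme below contains \emph{margin rounds} with some step $t_1$. There is one such round per pair $j$. It has $M=\infty$, and its only nonzero vector subtracts $t_1$ from $r(j)$. These rounds cost $nt_1/\sigma$ in total. To \emph{penalize} $W\subseteq\cN$ is to pick the nonzero vector exactly for $j\in W$.

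We apply Lemma~\ref{lem:transfer} with $\Psi(v,D)=\max_{q\in\cR_\delta(D)}G(v,q)$. Throughout, $D^+=(r^+,c^+)$ is a regular end point, $q'\in\cR_\delta(D^+)$, and $\omega=\sum_{j\in W}q'_j$. We write $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector.

\subsection{Proof of Theorem~\ref{thm:stability}(a)}

Set
\[
\eta=\frac\epsilon{8HL},\qquad\eta'=\frac{\epsilon\sigma}{16nH},\qquad t=\frac{\epsilon\,\uc^2\sigma\eta\eta'}{240n^2}.
\]
The stated $\delta$ is at most $\epsilon\,\uc\,t\eta'/(64HL)$. Use margin rounds with $t_1=4H\eta'$, which cost $\epsilon/4$. Add one round with $M=\infty$ whose nonzero vectors are
\begin{equation}\label{eq:pivot}
\Delta c=\varsigma t(e_j-\alpha\mathbf 1),\qquad\Delta r=-\varsigma t\,b\,e_j.
\end{equation}
Here $j$ is a pair, $\varsigma=\pm1$, $\alpha\in\eta\mathbb Z\cap[0,1]$ and $b\in\eta'\mathbb Z\cap(0,3/\uc]$. There are at most $12n/(\uc\eta\eta')$ such vectors, each of norm at most $5nt/\uc$. This round therefore costs at most $\epsilon/4$. It suffices to find a strategy that ensures
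\begin{equation}\label{eq:goal}
\|q'-q^\star\|_1\le2H\eta+\frac{16H\delta}{\uc\,t\eta'},
\end{equation}
because the right side is at most $\epsilon/(2L)$. Penalize $W=\cN\setminus E^\star$.

\paragraph{Case 1: $E^\star$ is empty.}
Pick $0$ in the last round. Then $q^\star$ remains feasible, so $\ip{r^+}{q'-q^\star}\ge-\delta$. Lemma~\ref{lem:slater} gives $\ip r{q'-q^\star}\le2\delta/\uc$. Thus $t_1\omega\le3\delta/\uc$, and \eqref{eq:goal} follows from Lemma~\ref{lem:coord}(i).

\paragraph{Case 2: $E^\star=\{j\}$.}
The constraint is tight. Put $a=A_c(j)$, so that $A_r(j)=-\lambda a$. In \eqref{eq:pivot}, pick $\varsigma$ with $a=\varsigma|a|$, $\alpha=\eta\lfloor q_j^\star/\eta\rfloor$ and $b\in(\lambda,\lambda+\eta']$. Let $s\ge t$ be the multiple of $t$ that is applied. Define the flow $q$, vanishing on $W$, and the number $\mu$ by
\[
q_j=\frac{|a|q_j^\star+s\alpha}{|a|+s},\qquad\mu=\frac{|a|\lambda+sb}{|a|+s}.
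\]
The flow $q$ lies on the segment between $q^\star$ and the occupancy measure of $\pi_0$, so $q\in\cQ$. Also $|q_j-q_j^\star|\le\eta$, $|\mu-\lambda|\le\eta'$ and $0<\mu\le3/\uc$. With $a^+=A_{c^+}(j)=\varsigma(|a|+s)$, direct substitution gives
\[
\ip{c^+}q=0,\qquad A_{r^+}(j)=-\mu a^+,\qquad|a^+|\ge t,\qquad\mu|a^+|\ge t\eta'.
\]
Moreover, $\sum_{k\in W}A_\ell(k)q'_k=\ip\ell{q'-q^\star}\le0$. Lemma~\ref{lem:coord}(i) therefore yields
\[
\ip{r^++\mu c^+}{q'-q}\le(2H|\mu-\lambda|-t_1)\,\omega\le-2H\eta'\omega.
\]
Let $y=\ip{c^+}{q'}\ge-\delta$. Since $q$ is feasible for $D^+$, we have $\ip{r^+}{q'-q}\ge-\delta$. Hence $\mu y+2H\eta'\omega\le\delta$, which implies
\[
2H\omega\le\frac{4\delta}{\uc\eta'},\qquad|y|\le\delta+\frac\delta\mu.
\]
Finally, $y=a^+(q'_j-q_j)+\sum_{k\in W}A_c(k)q'_k$, so
\[
|q'_j-q_j|\le\frac{|y|+2H\omega}{|a^+|}\le\frac{6\delta}{\uc\,t\eta'}.
\]
Since $\|q'-q^\star\|_1\le2H(\omega+|q'_j-q_j|+\eta)$, this proves \eqref{eq:goal}.\qed

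\subsection{Proof of Theorem~\ref{thm:stability}(b)}

Let $\eta=\epsilon/8$. Let $U$ be the set of signals with at most $m$ nonzero entries, all in $\eta\mathbb Z\cap[-2HL,2HL]$. Then $|U|\le K:=(40nHL/\epsilon)^m$. Set
\[
t_1=\frac{\epsilon\sigma}{4n},\qquad M=\Big\lceil\frac{8K}\epsilon\Big\rceil,\qquad t=\frac{t_1}{2mHLM}.
\]
The stated $\delta$ is at most $\uc\,t\epsilon/12$. Use margin rounds with step $t_1$, and one round with bound $M$ and vectors $\Delta r=-tu$ for $u\in U$. The total cost is at most $\epsilon/2$.

Penalize $W=\cN\setminus E^\star$. Pick $u$ supported on $E^\star$ by rounding $A_{g_v}$ toward zero. Let $\tau\in[t,Mt]$ be the multiple of $t$ that is applied. The constraints are unchanged, so the argument of Case 1 above gives $t_1\omega+\tau\ip u{q'-q^\star}\le3\delta/\uc$. Since $2HL\tau\le t_1$,
\[
G(v,q')-G(v,q^\star)\le2\eta+\ip u{q'-q^\star}+2HL\omega\le2\eta+\frac{3\delta}{\uc\,t}\le\frac\epsilon2.
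\]
Lemma~\ref{lem:transfer} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stability}(c)}

Put
\[
Z=\frac{20mnH}\uc,\quad\nu=4^m+3m+1,\quad C=48m^2,\quad K=\Big\lceil\max\Big\{Z^{m+1},\frac{5\nu/\sigma+L}\epsilon\Big\}\Big\rceil.
\]
We prove the claim for every $\delta\le K^{-C^\nu}$. This gives the stated form with $C_m=2^{2^{O(m)}}$. The \emph{scales} are the numbers $\theta=K^{-C^l}$ for $0\le l<\nu$. We repeatedly use $Z^2\le Z^{m+1}\le1/\theta$ to absorb constants.

\paragraph{Step 1: The scheme.}
For each scale $\theta$, include the following rounds.
\begin{enumerate}
\item[(R1)] Margin rounds with $t_1=3\theta^2$.
\item[(R2)] One round with $M=\theta^{-11m-1}$. Its vectors are $\theta^{11m+2}$ times a sum containing, for each constraint $i$, at most one term $(\Delta c_i,\Delta r)=(e_j-\alpha\mathbf 1,\,-b\,e_j)$. Here $j$ is a pair, $\alpha\in\theta^5\mathbb Z\cap[0,1]$ and $b\in\theta^5\mathbb Z\cap[0,3/\uc]$. There are at most $\theta^{-11m}$ such sums, each of norm at most $1/\theta$.
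\item[(R3)] One round with $M=\theta^{-20m^2-1}$ and vectors $\Delta r=-\theta^{20m^2+4}u$. Here $u$ has at most $m$ nonzero entries, all in $\theta^{19m}\mathbb Z\cap[-3mH,3mH]$. There are at most $\theta^{-20m^2}$ such $u$, each of norm at most $1/\theta$.
\end{enumerate}
These rounds cost at most $\theta/\sigma$, $2\theta/\sigma$ and $2\theta/\sigma$, respectively. The total over all scales is at most $5\nu/(\sigma K)$. By Lemma~\ref{lem:transfer} and the choice of $K$, it suffices to ensure $\|q'-q^\star\|_1\le1/K$.

\paragraph{Step 2: Choosing a scale.}
Let $\mathbf A=(A_{c_i}(j))_{i\le m,\,j\in E^\star}$. Consider the numbers $q_j^\star$ for $j\in E^\star$, the multipliers $\lambda_i$, the slacks $\ip{c_i}{q^\star}$, and the absolute values of all minors of $\mathbf A$. There are fewer than $\nu$ of them. Hence, for some scale $\theta$, each of them is either \emph{small}, meaning at most $\zeta:=\theta^C$, or \emph{large}, meaning greater than $\theta$. The strategy picks $0$ in the rounds of all other scales. Note that $\delta\le\zeta$. Every minor is at most $(2mH)^m\le1/\theta$ in absolute value, and the empty minor equals $1$ and is large.

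Let $E\subseteq E^\star$ index the large coordinates, $I$ the small slacks, and $I_+$ the large multipliers. Lemma~\ref{lem:coord} gives $I_+\subseteq I$ and $|E|\le|I|$.

Choose row and column sets $(I',E')$ of a large minor of $\mathbf A[I_+,E]$ that are maximal under inclusion. Extend them to sets $(I_0,E_0)$ of a large minor of $\mathbf A[I,E]$, again maximal under inclusion. Put $E_1=E\setminus E_0$. Since $|E|\le|I|$, there is an injection $\iota:E_1\to I\setminus I_0$. Let $I_1$ be its image.

The entries of a Schur complement are ratios of bordered minors to the pivot minor. By maximality, the bordered minors here are small. Cramer's rule therefore gives the following vectors, all with entries at most $\theta^{-2}$ in absolute value.
\begin{itemize}
\item For $j\in E_1$, a vector $y^j$ supported on $E_0\cup\{j\}$, with $y^j_j=1$ and $|(\mathbf Ay^j)_i|\le\zeta/\theta$ for all $i\in I$.
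\item For $i\in I_1\cap I_+$, a vector $w^i$ supported on $I'\cup\{i\}$, with $w^i_i=1$ and $|(\mathbf A^\top w^i)_j|\le\zeta/\theta$ for all $j\in E$.
\end{itemize}

\paragraph{Step 3: Moving the saddle point to the grid.}
Let $W=\cN\setminus E$. Define the flow $q$, vanishing on $W$, and the vector $\mu$ by
\[
q_E=q^\star_E+\sum_{j\in E_1}\alpha_jy^j,\qquad\mu=(\lambda_i\mathbf 1_{\{i\in I_+\}})_i+\sum_{i\in I_1\cap I_+}b_iw^i.
\]
Choose $|\alpha_j|,|b_i|\le\theta^5$ so that $q_j\in\theta^5\mathbb Z$ for $j\in E_1$ and $\mu_i\in\theta^5\mathbb Z$ for $i\in I_1$. Then
\[
\|q-q^\star\|_1\le2H(m^2\theta^3+m\zeta)\le\theta^2,\qquad\|\mu-\lambda\|_1\le2m^2\theta^3.
\]
The coordinates of $q^\star$ in $E$ exceed $\theta$, and so do the $\pi_0$-coordinates at the same states. Hence $q\in\cQ$ by Lemma~\ref{lem:coord}(ii). Similarly, $\mu\ge0$ is supported on $I_+$, and $\|\mu\|_1\le3/\uc$. The properties of the vectors $y^j$ give
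\begin{equation}\label{eq:primal}
|\ip{c_i}q|\le\zeta+2Hm\zeta+m\theta^4\zeta\le Z\zeta\quad(i\in I),\qquad\ip{c_i}q\ge\theta-\theta^2>0\quad(i\notin I).
\end{equation}
Since $A_\ell=0$ on $E^\star$, the point $q$ also maximizes $\ip\ell\cdot$ over $\cQ$. The properties of the vectors $w^i$ give $|(\mathbf A^\top(\mu-\lambda))_j|\le3Hm\zeta$ for $j\in E$. Thus, for every $q'\in\cQ$,
\begin{equation}\label{eq:dual}
\Big\langle r+\sum_i\mu_ic_i,\;q'-q\Big\rangle\le6Hm\zeta+2H\|\mu-\lambda\|_1\,\omega\le Z\zeta+\theta^2\omega.
\end{equation}

\paragraph{Step 4: Choosing the shifts.}
In (R1), penalize $W$. In (R2), use the term with $(j,\alpha,b)=(j,q_j,\mu_{\iota(j)})$ for constraint $\iota(j)$, for each $j\in E_1$. This shift preserves every $\ip{c_i}q$, and it changes $r+\sum_i\mu_ic_i$ only by a constant. It adds some $s\in[\theta^{13m},\theta]$ to each entry $(\iota(j),j)$ of $\mathbf A$.

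Let $B$ be the resulting square matrix with rows $I_0\cup I_1$ and columns $E$, ordered so that $\iota$ matches rows to columns. The Schur complement of its block $\mathbf A[I_0,E_0]$ is $s\,\mathrm{Id}$ plus a matrix with entries at most $\zeta/\theta$ in absolute value. Its inverse therefore has spectral norm at most $2/s$. In the block LDU factorization of $B^{-1}$, Cramer's rule bounds the inverse pivot block by $m\theta^{-2}$ and each triangular factor by $2m\theta^{-2}$. Therefore
\begin{equation}\label{eq:inverse}
\|B^{-1}\|_2\le(2m\theta^{-2})^2\cdot2\theta^{-13m}\le\theta^{-18m}.
\end{equation}
In (R3), pick $u$ supported on $E$ by rounding $B^\top\mathbf 1$ toward zero. By \eqref{eq:inverse}, $u=B^\top w$ with all $w_i\in[1/2,3/2]$. This round subtracts $\tau u$ from the reward for some $\tau\in[\theta^{24m^2},\theta^3]$.

\paragraph{Step 5: Locating the responses.}
Let $q'\in\cR_\delta(D^+)$ and $x=q'_E-q_E$. The bounds \eqref{eq:primal} still hold for $c^+$. Together with Lemma~\ref{lem:slater} for $D^+$, they give
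\[
\ip{c_i^+}{q'-q}\ge-2Z\zeta\quad(i\in I),\qquad\ip{r^+}{q'-q}\ge-3Z\zeta/\uc.
\]
Hence $\ip{r^++\sum_i\mu_ic_i^+}{q'-q}\ge-9Z\zeta/\uc$. By \eqref{eq:dual} and Step 4, the same quantity is at most $Z\zeta-2\theta^2\omega-\tau w^\top Bx$. It follows that
\[
2\theta^2\omega+\tau w^\top Bx\le\frac{10Z\zeta}\uc\le\frac\zeta{2\theta}.
\]
The constraint inequalities and Lemma~\ref{lem:coord}(i) show that $p:=Bx+(2Z\zeta+2H\omega)\mathbf 1$ is nonnegative. Thus $w^\top Bx\ge\frac12\|p\|_1-3m(Z\zeta+H\omega)$. Using $\tau\le\theta^3$, we obtain
\[
\theta^2\omega+\frac\tau2\|p\|_1\le\frac\zeta\theta.
\]
So $\omega\le\zeta\theta^{-3}$ and $\|Bx\|_1\le3\zeta\theta^{-25m^2}$. By \eqref{eq:inverse},
\[
\|q'-q\|_1\le2H(\omega+\|x\|_1)\le\zeta\theta^{-44m^2}\le\theta^4.
\]
Therefore $\|q'-q^\star\|_1\le2\theta^2\le1/K$, as required.\qed

\section{Proof of Theorem~\ref{thm:e2e}}\label{app:e2e}

Apply Hoeffding's inequality with a union bound over pairs and subsets of states. This gives $P\in\mathcal P$ with probability at least $1-\epsilon$. The complementary event contributes at most $\epsilon$ to the expected excess loss. When $P\in\mathcal P$, we have $\Phi_{\delta_0}\le\widehat\Phi$, and every $P'\in\mathcal P$ is within $2\beta$ of $P$ at each pair. By \eqref{eq:flow}, the occupancy measures of any one policy under $P$ and $P'$ then differ by at most $e:=2H\beta$ in $\|\cdot\|_1$. In both cases of the theorem, $Le\le\epsilon$.

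(a) Here $e=\uc\delta/12$, so the Slater margin under $P'$ is at least $\uc/2$. An optimal policy for $P$ violates the constraints under $P'$ by at most $e$. By Lemma~\ref{lem:slater}, the optimal value under $P'$ is at least that under $P$ minus $e+4e/\uc$. Thus a policy that is a $\delta_0$-response under $P'$ is a response under $P$ with tolerance $\delta_0+6e/\uc=\delta$. Hence $\widehat\Phi\le\Phi_\delta+\epsilon$, and
\[
\Phi_{\delta_0}(\widehat v)\le\inf_v\widehat\Phi(v)+\epsilon\le\OPT_\delta+2\epsilon.
\]
Take expectations to conclude.

(b) Let $\Psi(v,D)$ be the supremum of $G(v,q)$ over exact responses under all kernels within $2\beta$ of $P$. Then $\Psi\le1+\epsilon$. When $P\in\mathcal P$, also $\widehat\Phi(v)\le\Psi(v,D_v+\xi)$.

An optimal vertex $q^\star$ is the occupancy measure of a deterministic policy $\pi$. We may take $\pi$ optimal at every state. Use only margin rounds, with $t_1=5H^2\beta$ and cost at most $\epsilon$, and penalize all actions that $\pi$ does not choose. Their advantages under $\pi$ become at most $-t_1$. Changing the kernel by $2\beta$ changes action values by at most $2H^2\beta$, and hence advantages by at most $4H^2\beta$. So $\pi$ is the unique optimal action rule under all these kernels, and $\Psi(v,D^+)\le G(v,q^\star)+\epsilon$. Lemma~\ref{lem:transfer} gives $\E[\inf_v\Psi(v,D_v+\xi)-\OPT]\le2\epsilon$, and we conclude as in (a).

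The sample counts follow from the first line of Algorithm~\ref{alg:main}.\qed

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

Fix $v$ and write $\cR_\delta(z)$ for the response set with reward $r_v+zg$. For $z\in[\xi,\xi+2\tau]$, this reward is bounded by $2$. Let $z\in\{\xi,\xi+\tau\}$, $q\in\cR_\delta(z)$ and $q'\in\cR_\delta(z+\tau)$. Lemma~\ref{lem:slater} uses only closure under mixtures, so it gives
\[
\ip{r_v+zg}{q-q'}\ge-5\delta/\uc,\qquad\ip{r_v+(z+\tau)g}{q'-q}\ge-5\delta/\uc.
\]
Adding these inequalities yields
\begin{equation}\label{eq:mono}
G(v,q)\le G(v,q')+\frac{10\delta}{\uc\tau}=G(v,q')+\frac\epsilon4.
\end{equation}
The mean occupancy measure $\bar q_v$ of the algorithm's output lies in $\cR_\delta(\xi+\tau)$, and $\widetilde\Phi(v)=G(v,\bar q_v)$ by linearity. Let $F(z)\in[0,1]$ be the optimistic exact value at noise $z$. Apply \eqref{eq:mono} once with $q'=\bar q_{\widehat v}$ and once with $q=\bar q_v$:
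\[
\Phi_\delta(\widehat v)\le\widetilde\Phi(\widehat v)+\frac\epsilon4\le\inf_v\widetilde\Phi(v)+\eta+\frac\epsilon4\le F(\xi+2\tau)+\eta+\frac\epsilon2.
\]
By Assumption~\ref{ass:noise}, the laws of $\xi$ and $\xi+2\tau$ are within $\tau/\sigma=\epsilon/2$ in total variation. Since $F(\xi)=\OPT$, the first claim follows.

Taking an exact solver and letting $\eta\to0$ gives $\E[\OPT_\delta-\OPT]\le\epsilon$. The proof of Theorem~\ref{thm:e2e}(a) does not use the form of the noise, so it applies with $L=1$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Supporting Construction}

There are $k$ decision states with actions $\{0,1\}$, and $\rho$ is uniform on them. There are also two absorbing states $\pm$, each with one action. Every decision pair leads to each absorbing state with probability $1/2$, except that the pair $(1,1)$ leads to $+$ with probability $1/2+\vartheta$. The only unknown is the sign of $\vartheta=\pm\vartheta_0$, where $\vartheta_0\le\sigma/2$. Let $p_i$ be the probability of action $1$ in state $i$, and let $w=1/(2k)$. For any signal $f$,
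\[
\frac{\ip fq}w=\sum_i\big[(1-p_i)f(i,0)+p_if(i,1)\big]+\frac k2\big(f(+)+f(-)\big)+\vartheta p_1\big(f(+)-f(-)\big).
\]
We specify an unperturbed signal by the affine function $\ip fq/w$ of $p$. The coefficient of $p_i$ is placed on $(i,1)$ and the constant on both actions of state $1$. A term $\vartheta p_1$ is realized by $f(\pm)=\pm1/2$. Entrywise noise changes each coefficient by at most $3\sigma$ and each value by at most $2k\sigma$.

Call $\Phi_0(v)-\OPT$ the \emph{excess} of $v$. Suppose that, for a set of $\xi$ of probability $\kappa$, the excesses of every $v$ under the two signs sum to at least $\Delta$. Each sample contributes at most $16\vartheta_0^2$ to the relative entropy between the two hypotheses. If $N_{\rm env}\le1/(32\vartheta_0^2)$, Pinsker's inequality bounds their total variation distance given $\xi$ by $1/2$. The expected excess is then at least $\kappa\Delta/4$ under one sign. In (a)--(c) we have $\kappa=1$ and take $\Delta=8\epsilon\le1/64$.

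\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Take $k=1$, $v=x\in[-4\sigma,4\sigma]$, reward $(x+\vartheta)p_1$, and
\[
G=\frac{1-p_1}2+\frac{x+4\sigma}{32\sigma}.
\]
After perturbation, the agent is indifferent at a threshold $x_\vartheta\in[-3\sigma,3\sigma]$. The two thresholds differ by at least $\vartheta_0$, and $\OPT\le(x_\vartheta+4\sigma)/(32\sigma)$. If $x\le x_\vartheta$, the excess is at least $1/4$. If $x$ exceeds both thresholds, the excess is at least $\vartheta_0/(32\sigma)$ under one sign. Take $\vartheta_0=32\sigma\Delta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Take $k=3$ and $v=(x,y,R)$ with $|x|,|R|\le3\sigma$ and $|y|\le8\sigma$. The reward is $\frac12p_1+Rp_2-\frac12p_3$, and the constraint is $\vartheta p_1+xp_2+\frac12p_3-y\ge0$. Let
\[
\bar p(x)=\frac12+\frac x{12\sigma},\qquad\psi(x,y)=y-\frac x2-\frac{x^2}{24\sigma},\qquad G=\frac{|p_2-\bar p(x)|}2+\frac{\psi(x,y)+10\sigma}{320\sigma}.
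\]
Note that $|\psi|\le10\sigma$. The policy $(0,0,1)$ has Slater margin at least $1/16$, so the multiplier is at most $32$. The Lagrangian coefficient of $p_1$ is then positive, and every optimum has $p_1=1$.

At $p_1=1$ and $p_3=0$, the perturbed constraint reads $(X-x)p_2\le Y_\vartheta-y$. Here $|X|\le2\sigma$ does not depend on $\vartheta$, $|Y_\vartheta|<7\sigma$, and the two values of $Y_\vartheta$ differ by at least $\vartheta_0$. Write $a=X-x$.

To bound $\OPT$, take $a>0$ small and $y=Y_\vartheta-a\bar p(x)$, and choose $R$ so that the perturbed reward coefficient of $p_2$ is $a/2$. Then $(1,\bar p(x),0)$ is an optimal vertex with multiplier $1/2$. Letting $a\to0$ gives $\OPT\le(\psi(X,Y_\vartheta)+10\sigma)/(320\sigma)$.

Now take any $v$ and an optimal vertex. If $p_2\in\{0,1\}$, the excess is at least $1/16$. Otherwise the constraint is tight and $p_3\in\{0,1\}$. Since $p_3=1$ leaves slack, we get $p_3=0$ and $ap_2=Y_\vartheta-y$. Consequently,
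\[
\psi(x,y)-\psi(X,Y_\vartheta)=-a\big(p_2-\bar p(x)\big)+\frac{a^2}{24\sigma}.
\]
As $|a|\le5\sigma$, the excess is at least $|p_2-\bar p(x)|/4+a^2/(7680\sigma^2)$. If this case occurs under both signs, then $a\ne0$ and the two values of $p_2$ differ by at least $\vartheta_0/|a|$. The excesses then sum to at least
\[
\frac{\vartheta_0}{4|a|}+\frac{a^2}{7680\sigma^2}=\Omega\big((\vartheta_0/\sigma)^{2/3}\big).
\]
Take $\vartheta_0=\Theta(\sigma\Delta^{3/2})$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Take $k=4$, $t=64\sigma\Delta$ and $\vartheta_0=4t\Delta=256\sigma\Delta^2$. Let $v=(x,y)$ with $|x|\le2\sigma$ and $y=\pm\vartheta_0$. The design signal is $p_3-p_2$. With $a=x-\xi$, the perturbed reward and the constraint are
\[
\tfrac12p_1+(2t+a)p_2+(2t-a)p_3-\tfrac12p_4,\qquad t(1-p_2-p_3)+y+\vartheta p_1+\tfrac18p_4\ge0.
\]
The policy $(0,0,0,1)$ has Slater margin at least $1/64$. Let
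\[
G=\frac{1-p_2+p_3}8+\frac{x+2\sigma}{64\sigma}.
\]
If $0<a\le t$, a multiplier in $[1,3]$ certifies the following solution. The agent sets $p_1=1$ and $p_4=0$, and fills first $p_2$ and then $p_3$ until $p_2+p_3=1+(y+\vartheta)/t$. Taking $y=-\vartheta$ and $a\to0$ gives $\OPT\le(\xi+2\sigma)/(64\sigma)$. There are now three cases for an arbitrary $v$.
\begin{itemize}
\item If $a\le0$, some optimum has $p_3\ge p_2$, by exchanging the two. The excess is at least $1/8-3/64\ge\Delta$.
\item If $a>t$, the excess is at least $t/(64\sigma)=\Delta$.
\item If $0<a\le t$, then under the sign with $\vartheta=y$ we have $1-p_2+p_3\ge|p_2+p_3-1|=2\vartheta_0/t$. The excess is at least $\vartheta_0/(4t)=\Delta$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}(d)}

Take $k=m/2$. Among the coordinates $2,\ldots,k$, choose $B=\Theta(m/\log m)$ disjoint blocks of size $\lceil12\ln(2B)\rceil$. Give block $l$ the period $T_l=64\sigma2^{-l}$, for $1\le l\le B$. Set $\vartheta_0=22\sigma2^{-B}$.

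The decision is $x\in[-3\sigma,3\sigma]^k$. It determines a sign vector $u=u(x)$ as follows. For $j$ in block $l$, let $u_j=1$ if $x_j\bmod T_l\in[0,T_l/2)$, and let $u_j=-1$ otherwise. Outside the blocks, let $u_j=1$. In terms of $z=p-\frac12\mathbf 1$, the reward, the $2k$ constraints and the linear loss are
\[
\vartheta p_1-x^\top p,\qquad-\big(u\pm\tfrac14e_i\big)^\top z\ge0\quad(i\le k),\qquad G=\frac12-\frac{u^\top z}k.
\]
To keep the signals bounded, realize a constraint $d^\top z\ge0$ by $c(j,1)=-c(j,0)=d_j/2$. The point $z=-u/2$ has Slater margin at least $1/8$.

After perturbation, the reward has gradient $X-x$. For $j\ge2$, the entries $X_j$ are independent, and each is a difference of two independent uniform variables. Only $X_1$ depends on $\vartheta$, and its two values differ by more than $\vartheta_0$. For large $m$, $\|X\|_\infty<3\sigma$.

Almost surely, $u(\cdot)$ is constant near $X$. The decision $x=X-su(X)$ with small $s>0$ therefore makes the agent maximize $u^\top z$. The point $z=-4\sigma u$ is feasible, so $\OPT\le1/2+4\sigma$. On the other hand, every feasible $z$ satisfies $u^\top z+\frac14\|z\|_\infty\le2k\sigma$. So if some optimum lies on the boundary of the cube $[-\frac12,\frac12]^k$, the excess is at least $1/(8k)-6\sigma\ge1/(16k)$.

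Suppose instead that an optimum is interior to the cube. Then $X-x$ is a nonnegative combination of the perturbed constraint normals, each of which is within $1/3$ of $u$ in $\|\cdot\|_\infty$. If $s$ is the sum of the coefficients, then
\begin{equation}\label{eq:cone}
u_j(X_j-x_j)\in[2s/3,\,4s/3]\qquad\text{for all }j.
\end{equation}
In particular, $s\le8\sigma=T_1/4$. If $s\in(T_l/8,T_l/4]$, then \eqref{eq:cone} and the definition of $u$ place every $X_j$ in block $l$ at distance more than $T_l/12$ from $T_l\mathbb Z$.

Let $\mathcal E$ be the event that each block $l$ has a coordinate $X_j$ within $T_l/12$ of $T_l\mathbb Z$. Divide the circle $\mathbb R/T_l\mathbb Z$ into twelve equal arcs. Two independent, identically distributed variables fall in the same arc with probability at least $1/12$. Hence
\[
\mathbb P(\mathcal E)\ge1-B(11/12)^{12\ln(2B)}\ge\tfrac12.
\]
On $\mathcal E$, an interior optimum forces $s\le T_B/8$, and then $|X_1-x_1|\le11\sigma2^{-B}=\vartheta_0/2$. This cannot hold under both signs. We may therefore take $\kappa=1/2$ and $\Delta=1/(16k)$. The expected excess is at least $1/(64m)$ unless $N_{\rm env}>1/(32\vartheta_0^2)=2^{\Omega(m/\log m)}\sigma^{-2}$.\qed

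\end{document}
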